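\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ME}[2]{\mathrm{ME}_{#1}[r\,|\,#2]}
\newcommand{\IUCB}{\varphi_{\mathrm{IUCB}}^{\eta}}
\newcommand{\ERg}{\mathrm{ERg}_{\theta^*}}

\title{A Short Proof of the Regret Bound for\\ Imprecise Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Kosoy's regret bound for the IUCB
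algorithm on linear imprecise bandits. The algorithm and the assumptions are
unchanged. The original proof counts the cycles of the algorithm by following
the volumes of projections of its confidence set. We count them by going
through the cycles backwards and exchanging one vector of a basis per cycle,
which at least doubles a determinant. The only result we quote is the
Azuma--Hoeffding inequality. The argument also lowers the dependence on the
dimensions from $D_Z^{2}D_W^{5/6}$ to $D_Z^{3/2}D_W^{1/2}$, and bounds the
regret with high probability.
\end{abstract}

\section{Notation}

Vector spaces are real and finite-dimensional. The dual of $\mathcal{X}$ is
written $\mathcal{X}^\star$. Functionals and operators carry the operator
norm, and $d(u,B)$ is the distance from a point $u$ to a set $B$. We write
$\log_2^+t:=\max(\log_2t,0)$, and similarly $\ln^+t$. The symbol
$\tilde O(f)$ hides a factor polynomial in $\ln f$. Rounds are numbered
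from $0$.

\section{Background}

A \emph{credal set} is a closed convex set of probability distributions. In an
\emph{imprecise bandit}, introduced by Kosoy \cite{K24,K25}, a hypothesis
attaches a credal set to every arm. When an arm is pulled, an adversary picks
the distribution of the outcome from that arm's set, possibly in response to
the whole history. The agent competes with the best expected reward that
knowledge of the true hypothesis would guarantee.

Since the outcomes need not be independent, we will use the following classical
inequality \cite{Az67}.

\begin{thm}[Azuma--Hoeffding]\label{thm:azuma}
Let $\xi_1,\dots,\xi_t$ be real martingale differences with $|\xi_i|\le R$.
Then $\Pr[\sum_i\xi_i\ge s]\le\exp(-s^2/(2tR^2))$ for every $s\ge0$.
\end{thm}

\section{Motivation}

The main theorem of \cite{K24}, Theorem 6.1 there, says that an optimistic
algorithm called IUCB has regret $\tilde O(\sqrt N)$ on linear imprecise
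bandits. Its proof takes fifteen lemmas, and has two difficult parts.

The first is to bound how often the confidence set can be substantially cut. In
\cite{K24}, each cut is shown to reduce a volume, and small volume is converted
into small width by John's ellipsoid theorem. The thin direction is then
projected away, using an inner product obtained from John's theorem again. The
error of the projection is estimated, and the process repeats one dimension
lower. A separate regret estimate is needed once no dimensions remain. We
replace all of this by Lemma~\ref{lem:exchange}, whose proof is one paragraph
of linear algebra.

The second is concentration in an arbitrary normed space. For this,
\cite{K24} invokes Giannopoulos's bound on the Banach--Mazur distance to the
cube \cite{G95}. We observe that a union bound over a net is enough.

\subsection*{Related Work}

We know of no earlier proof of the theorem other than Kosoy's. We keep its way
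of adding up regret: separate the cycles by the radius of the confidence set,
pay separately for the last round of a cycle, and apply Cauchy--Schwarz. The
two halves of our Lemma~\ref{lem:residual} occur inside the proofs of Lemmas
A.1 and A.8 of \cite{K24}, and our Lemma~\ref{lem:reward} condenses Lemmas A.2
and A.6--A.8 there. Both are proved below from the definitions.

The exchange step in Lemma~\ref{lem:exchange} is due to Awerbuch and Kleinberg
\cite{AK04}, who used it to compute approximate barycentric spanners. Our
contribution is the observation that, run backwards in time, it counts the
cycles of IUCB. Counts of a similar kind were obtained with ellipsoids and
Gram determinants in the analysis of OLIVE \cite{J17} and of the eluder
dimension \cite{RV13}. The exchange step works directly with the given norm and
needs no Euclidean structure. The net argument is standard, see e.g.\ Chapter 4
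of \cite{V18}.

Two later papers study the model with other algorithms. For finite sets of arms
and outcomes, Appel and Kosoy \cite{AK25} obtain regret
$\tilde O(RS^{-1}D_Z\sqrt{D_WN})$, in the notation of
Section~\ref{sec:bounds}. This is better than our rate by a factor of
$\sqrt{D_Z}$. Their proof combines a decision-estimation coefficient, an online
estimator based on a prediction market, and a covering bound. Kosoy and Pathak
\cite{KP26} give a polynomial-time learner for a special case in which the arms
and the outcomes form Euclidean balls and the reward is linear. Neither result
bounds the regret of IUCB.

\medskip\noindent\rule[0.5ex]{\columnwidth}{1pt}

Sections~\ref{sec:setting} and \ref{sec:algo} recall the model and the
algorithm from \cite{K24}. Section~\ref{sec:bounds} states the bounds, and
Section~\ref{sec:summary} concludes. The complete proof is in
Appendix~\ref{sec:proof}.

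\section{Setting}\label{sec:setting}

A \emph{linear imprecise bandit} consists of non-zero vector spaces
$\Y,\Z,\W$ and the following data.
\begin{itemize}
\item A compact set of arms $\A$ and a compact set of hypotheses
$\Hy\subseteq\Z$.
\item A non-zero $\mu\in\Y^\star$ and a compact convex set of outcomes $\D$
whose affine hull is $\mu^{-1}(1)$. The unit ball of $\Y$ is declared to be the
absolute convex hull of $\D$. Thus $\Norm\mu=1$, and $\Norm y=1$ for $y\in\D$.
\item A continuous reward $r:\A\times\D\to\R$ such that every $r(x,\cdot)$ is
convex and $1$-Lipschitz.
\item A continuous map $F:\A\times\Z\times\Y\to\W$ such that every
$F(x,\cdot,\cdot)$ is bilinear. For $x\in\A$ and $\theta\in\Hy$, the operator
$F_{x\theta}:=F(x,\theta,\cdot)$ must be surjective, and its kernel
$K_\theta(x)$ must meet $\D$.
\end{itemize}
Put $K_\theta(x)^+:=K_\theta(x)\cap\D$ and
$K_\theta(x)^\flat:=K_\theta(x)\cap\mu^{-1}(1)$. Under hypothesis $\theta$, the
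credal set of arm $x$ consists of the distributions on $\D$ with mean in
$K_\theta(x)^+$. By convexity, the least expected reward over this set is
\[
\ME\theta x=\min_{y\in K_\theta(x)^+}r(x,y).
\]

Let $\theta^*\in\Hy$ be the true hypothesis, and
$r^*:=\max_{x}\ME{\theta^*}x$. In round $n$, the agent's policy $\varphi$ picks
an arm $x_n$ as a function of the history. A \emph{nature policy} then draws
$y_n\in\D$ from a distribution in the true credal set of $x_n$, which may also
depend on the history. The realized and the expected regret at horizon $N$ are
\[
\mathrm{Rg}:=\sum_{n<N}\bigl(r^*-r(x_n,y_n)\bigr),\qquad
\ERg(\varphi;N):=\sup\mathrm{E}[\mathrm{Rg}],
\]
where the supremum is over nature policies.

\section{IUCB Algorithm}\label{sec:algo}

\subsection{Norms}

The space $\W$ is normed by
\begin{equation}\label{eq:wnorm}
\Norm w:=\max_{x\in\A,\,\theta\in\Hy}\ \min_{u\in\Y:\,F_{x\theta}u=w}\Norm u .
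\end{equation}
Extend $F$ from $\Z$ to $\Z\oplus\W$ by
$\bar F(x,z+w,y):=F(x,z,y)+\mu(y)w$, and for $v\in\Z\oplus\W$ put
\[
\Norm v:=\max_{x\in\A}\Norm{\bar F(x,v,\cdot)}.
\]
This is a seminorm. Dividing by its null space gives a normed space $\bar\Z$,
on which $\bar F$ is still defined. Since $\Norm\mu=1$, the space $\W$ embeds
isometrically in $\bar\Z$. As in \cite{K24}, null vectors of $\Z$ are divided
out beforehand, so that $\Z$ is a subspace of $\bar\Z$ too. For $x\in\A$ and
$y\in\D$, let
\[
\V(x,y):=\{v\in\bar\Z\mid\bar F(x,v,y)=0\}.
\]

\subsection{Algorithm}

Let $D_Z:=\dim\Z$ and fix $\eta\ge0$. The policy $\IUCB$ starts with the
confidence set $\Cs_0:=\Hy$ and runs in cycles. Cycle $k$ has three steps.
\begin{enumerate}
\item Choose $(\theta_k,a_k)\in\Cs_k\times\A$ maximizing $\ME{\theta_k}{a_k}$.
\item Pull $a_k$ repeatedly. After $t\ge1$ pulls with average outcome
$\bar y_{k,t}$, put
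\[
p_{k,t}(z):=d\bigl(z,\V(a_k,\bar y_{k,t})\bigr)\quad(z\in\Z),\qquad
\rho_{k,t}:=\max_{\theta\in\Cs_k}p_{k,t}(\theta).
\]
Stop at the first $t$, if there is one, for which
\begin{equation}\label{eq:stop}
\sqrt t\,\rho_{k,t}\ge2(D_Z+1)\eta .
\end{equation}
\item For this $t$, put
\begin{equation}\label{eq:update}
\Cs_{k+1}:=\{\theta\in\Cs_k\mid\sqrt t\,p_{k,t}(\theta)\le\eta\}.
\end{equation}
\end{enumerate}
Ties may be broken by any measurable rule. If the confidence set becomes empty,
the policy may continue arbitrarily.

\section{Upper Regret Bounds for IUCB}\label{sec:bounds}

\subsection{Parameters}

Besides $D_Z$, the bounds involve
\[
D_W:=\dim\W,\qquad R:=\max_{\theta\in\Hy}\Norm\theta,\qquad C:=\max r-\min r,
\]
and the \emph{sine} $S$. This is the largest number in $[0,1]$ such that
\begin{equation}\label{eq:sine}
S\cdot d\bigl(y',K_\theta(x)^+\bigr)\le d(y',\D)
\qquad\text{for all }x\in\A,\ \theta\in\Hy,\ y'\in K_\theta(x)^\flat .
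\end{equation}
We assume $S>0$, as the bounds are vacuous otherwise. Note that $R\ge1$: by
\eqref{eq:wnorm}, any $w\neq0$ equals $F_{x\theta}u$ for some $u$ with
$\Norm u\le\Norm w$, and so $\Norm w\le R\Norm w$.

\subsection{General Case}

Here is the theorem to be proved.\footnote{In \cite{K24} the constant $c$ is
written $\Omega(1)$. The condition $\delta\le D_ZR$ is implicit there, since
the square root is not real without it.}

\begin{thm}[Kosoy]\label{thm:main}
Let $\gamma:=-1/\ln(1-e^{-2})$. There is an absolute constant $c>0$ such that,
for all $N\ge1$, $\eta\ge0$, $0<\delta\le D_ZR$ and $\theta^*\in\Hy$,
\begin{align*}
\ERg(\IUCB;N)\le{}&
8\eta(S^{-1}+1)D_Z(D_Z+1)\sqrt{\gamma\ln\frac{D_ZR}{\delta}\cdot N}\\
&+CD_WN^2(N+1)\exp\Bigl(-\frac{c\,\eta^2}{R^2D_W^{5/3}}\Bigr)\\
&+\gamma CD_Z^2\ln\frac{D_ZR}{\delta}
+(S^{-1}+1)D_Z(36D_Z+8)N\delta .
\end{align*}
For a suitable $\eta=\Theta(1)\cdot RD_W^{5/6}\sqrt{\ln^+(CD_WN)}$, the
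expected regret is
\[
\tilde O\bigl(RS^{-1}D_Z^2D_W^{5/6}\sqrt N+D_Z^2C\bigr).
\]
\end{thm}

Our argument gives the following sharper statement. It implies the inequality
of Theorem~\ref{thm:main} term by term, with $c=1/24$.

\begin{thm}\label{thm:sharp}
Let $N\ge1$, $\eta\ge0$, $\delta>0$ and $\theta^*\in\Hy$. Put
\[
M:=D_Z\log_2^+\frac R\delta,\qquad
\varepsilon:=N(N+1)\exp\Bigl(-\frac{\eta^2}{24R^2D_W}\Bigr),
\]
\[
B:=4\eta(S^{-1}+1)(D_Z+1)\sqrt{MN}+CM+4(S^{-1}+1)D_ZN\delta .
\]
Against every nature policy, $\IUCB$ satisfies
$\Pr[\mathrm{Rg}>B]\le\varepsilon$. Moreover,
\[
\ERg(\IUCB;N)\le B+CN\varepsilon .
\]
For any $b\ge\frac12$ and $\eta:=11RD_W^{b}\sqrt{\ln^+(CD_WN)}$, the expected
regret is
\[
\tilde O\bigl(RS^{-1}D_Z^{3/2}D_W^{b}\sqrt N+D_ZC\bigr).
\]
\end{thm}

Both theorems are proved in Appendix~\ref{sec:proof}.

\section{Summary}\label{sec:summary}

The regret bound for IUCB follows from two short computations with norms, a
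union bound, and a basis exchange. Probability enters through a single event,
so the bound also holds with high confidence, which is one of the extensions
proposed in \cite{K24}. The argument leaves two questions about IUCB
unanswered.
\begin{itemize}
\item Is the exponent $3/2$ of $D_Z$ tight? One factor of $D_Z$ comes directly
from the threshold in \eqref{eq:stop}.
\item Is the factor $\sqrt{D_W}$ necessary? It enters only through
Lemma~\ref{lem:conc}.
\end{itemize}

\appendix

\section{Main Upper Bound}\label{sec:proof}

Call $\Norm{F(x,\theta,y)}$ the \emph{residual} of the hypothesis $\theta$ at
arm $x$ and outcome $y$. The proof rests on four facts.
\begin{itemize}
\item The distance that IUCB computes is the residual.
\item The reward falls short of what a hypothesis promises by at most a multiple
of its residual.
\item At average outcomes, the true hypothesis has small residuals with high
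probability.
\item Few cycles can end with a large residual in the confidence set.
\end{itemize}

We begin by removing the space $\bar\Z$ from the picture.

\begin{lem}\label{lem:residual}
For all $x\in\A$, $y\in\D$ and $z\in\Z$, we have
$d(z,\V(x,y))=\Norm{F(x,z,y)}$.
\end{lem}

\begin{proof}
Let $w:=F(x,z,y)$. If $v\in\V(x,y)$, then $w=\bar F(x,z-v,y)$, and so
$\Norm w\le\Norm{z-v}$ because $\Norm y=1$. Equality holds for $v:=z-w$, which
lies in $\V(x,y)$ because $\mu(y)=1$.
\end{proof}

The sine is needed only to pass from residuals to rewards.

\begin{lem}\label{lem:reward}
Let $L:=2(S^{-1}+1)$. For all $x\in\A$, $y\in\D$ and $\theta\in\Hy$,
\[
\ME\theta x-r(x,y)\le L\Norm{F(x,\theta,y)}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:wnorm}, there is $u\in\Y$ with $F_{x\theta}u=F_{x\theta}y$ and
$\Norm u\le\Norm{F(x,\theta,y)}$. Take any $q\in K_\theta(x)^+$ and put
$y':=y-u+\mu(u)q$. Then $F_{x\theta}y'=0$ and $\mu(y')=1$, so
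$y'\in K_\theta(x)^\flat$. Also $d(y',\D)\le\Norm{y-y'}\le2\Norm u$. Hence, by
\eqref{eq:sine},
\[
d\bigl(y,K_\theta(x)^+\bigr)\le\Norm{y-y'}+S^{-1}d(y',\D)\le L\Norm u .
\]
The claim follows, since $r(x,\cdot)$ is $1$-Lipschitz and is at least
$\ME\theta x$ on $K_\theta(x)^+$.
\end{proof}

Next comes the one probabilistic step. Here $\varepsilon$ is as in
Theorem~\ref{thm:sharp}.

\begin{lem}\label{lem:conc}
For any agent policy and nature policy, with probability at least
$1-\varepsilon$,
\begin{equation}\label{eq:good}
\Bigl\lVert\sum_{i\le n<j}F(x_n,\theta^*,y_n)\Bigr\rVert\le\eta\sqrt{j-i}
\qquad\text{for all }0\le i<j\le N .
\end{equation}
\end{lem}

\begin{proof}
Let $G$ be a maximal subset of the unit ball of $\W^\star$ with pairwise
distances greater than $1/2$. The balls of radius $1/4$ about its points are
disjoint and lie in a ball of radius $5/4$, so $|G|\le5^{D_W}$. By maximality,
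every functional of norm at most $1$ is within $1/2$ of a point of $G$. Thus
$\Norm w\le\max_{g\in G}g(w)+\frac12\Norm w$, that is,
$\Norm w\le2\max_{g\in G}g(w)$, for all $w\in\W$.

The vectors $F(x_n,\theta^*,y_n)$ have norm at most $R$. They are martingale
differences, because the conditional mean of $y_n$ lies in
$K_{\theta^*}(x_n)$. Fix $i<j$, and let $P$ be the probability that the
inequality in \eqref{eq:good} fails for this pair. Theorem~\ref{thm:azuma},
applied to each $g\in G$ with $s=\frac12\eta\sqrt{j-i}$, gives
$P\le5^{D_W}\exp(-\eta^2/(8R^2))$. Since $P\le1$ and $5^{1/3}<2$,
\[
P\le P^{1/(3D_W)}\le2\exp\Bigl(-\frac{\eta^2}{24R^2D_W}\Bigr).
\]
Now sum over the $N(N+1)/2$ pairs.
\end{proof}

The last lemma will count the cycles.

\begin{lem}\label{lem:exchange}
Let $\delta>0$, let $z_1,\dots,z_m\in\Z$ have norm at most $R$, and let
$p_1,\dots,p_m$ be seminorms on $\Z$ with $p_k\le\Norm\cdot$. Suppose that, for
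every $k$,
\[
p_k(z_k)\ge2D_Z\delta
\qquad\text{and}\qquad
p_k(z_k)\ge2D_Z\,p_k(z_j)\quad\text{for all }j>k .
\]
Then $m\le D_Z\log_2^+(R/\delta)$.
\end{lem}

\begin{proof}
Write $D:=D_Z$. Scale the determinant on $\Z$ so that the maximum of
$\lvert\det\rvert$ over $D$-tuples from the unit ball is $1$. Start with a basis
$v_1,\dots,v_D$ of vectors of norm at most $\delta$ for which
$\lvert\det\rvert=\delta^D$. We bring $z_m,z_{m-1},\dots,z_1$ into the basis, in
this order. When the turn of $z_k$ comes, each $v_i$ either has norm at most
$\delta$ or is some $z_j$ with $j>k$. In both cases
$p_k(v_i)\le p_k(z_k)/(2D)$. Writing $z_k=\sum_i\lambda_iv_i$, we get
\[
0<p_k(z_k)\le\frac{p_k(z_k)}{2D}\sum_{i=1}^D|\lambda_i| ,
\]
so $|\lambda_i|\ge2$ for some $i$. Replace this $v_i$ by $z_k$. The determinant
is multiplied by $\lambda_i$, so we still have a basis, and $\lvert\det\rvert$
has at least doubled. The final basis consists of vectors of norm at most
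$\max(R,\delta)$. Therefore $2^m\delta^D\le\max(R,\delta)^D$.
\end{proof}

It remains to add up the regret.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assume \eqref{eq:good}. We will show that $\mathrm{Rg}\le B$. Consider only the
cycles that begin within the first $N$ rounds, and let $t_k\ge1$ be the number
of these rounds that belong to cycle $k$. Thus $\sum_kt_k=N$, and only the last
cycle can be unfinished.

By Lemma~\ref{lem:residual}, $p_{k,t}(z)=\Norm{F(a_k,z,\bar y_{k,t})}$. This is
a seminorm bounded by $\Norm z$. By linearity in the outcome, \eqref{eq:good}
gives $\sqrt t\,p_{k,t}(\theta^*)\le\eta$ for $t\le t_k$, so the update
\eqref{eq:update} never removes $\theta^*$. The choice of $(\theta_k,a_k)$
therefore ensures $r^*\le\ME{\theta_k}{a_k}$. By convexity of $r(a_k,\cdot)$
and Lemma~\ref{lem:reward}, the regret of the first $t\le t_k$ rounds of cycle
$k$ is at most
\begin{equation}\label{eq:cycle}
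t\bigl(\ME{\theta_k}{a_k}-r(a_k,\bar y_{k,t})\bigr)
\le Lt\,p_{k,t}(\theta_k)\le Lt\rho_{k,t}.
\end{equation}

Call cycle $k$ \emph{wide} if $\rho_{k,t_k}\ge2D_Z\delta$. By \eqref{eq:cycle},
the other cycles together contribute at most $2LD_ZN\delta$.

For each wide cycle $k$, let $p_k:=p_{k,t_k}$ and choose $z_k\in\Cs_k$ with
$p_k(z_k)=\rho_{k,t_k}$. If $j>k$ is also wide, then cycle $k$ was finished and
$z_j\in\Cs_j\subseteq\Cs_{k+1}$. So \eqref{eq:stop} and \eqref{eq:update} give
\[
p_k(z_k)\ge2(D_Z+1)\frac{\eta}{\sqrt{t_k}}\ge2D_Z\,p_k(z_j).
\]
By Lemma~\ref{lem:exchange}, there are at most $M$ wide cycles.

In a wide cycle, the last of the $t_k$ rounds contributes at most $C$. If there
are earlier rounds, then \eqref{eq:stop} fails at $t=t_k-1$, so by
\eqref{eq:cycle} they contribute at most $2L(D_Z+1)\eta\sqrt{t_k}$. By
Cauchy--Schwarz, the sum of $\sqrt{t_k}$ over the wide cycles is at most
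$\sqrt{MN}$. Altogether,
\[
\mathrm{Rg}\le2L(D_Z+1)\eta\sqrt{MN}+CM+2LD_ZN\delta=B .
\]
Lemma~\ref{lem:conc} now gives $\Pr[\mathrm{Rg}>B]\le\varepsilon$. Since
$B\ge0$ and $\mathrm{Rg}\le CN$ always, we get
$\mathrm{E}[\mathrm{Rg}]\le B+CN\varepsilon$.

For the last claim, recall that $R\ge1$ and $S\le1$. If $CN\le\sqrt N$, the
bound $\mathrm{Rg}\le CN$ suffices. Otherwise $Q:=CD_WN\ge CN>\sqrt N$, and the
stated $\eta$ gives
\[
CN\varepsilon\le CN\cdot2N^2\cdot Q^{-5}\le2 .
\]
Taking $\delta:=1/\sqrt N$, we have $M=D_Z\log_2(R\sqrt N)$, and $B$ is of the
claimed order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\delta\le D_ZR$ and $\gamma>1/\ln2$, we have
$M\le\gamma D_Z^2\ln(D_ZR/\delta)$. So the three terms of $B$ are at most the
first, third and fourth terms of the claimed bound, respectively. Since
$D_W\ge1$, the quantity $CN\varepsilon$ is at most the second term with
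$c=1/24$. The asymptotic statement follows from the case $b=5/6$ of
Theorem~\ref{thm:sharp}.
\end{proof}

\end{document}
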